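\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Pessimism Alone Can Explore: Exact Regret Exponents for Bayesian CVaR Policies in Bernoulli Bandits, with an Extension to Finite-horizon MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian risk formulations of reinforcement learning guard against model uncertainty by applying a risk-averse outer measure to the posterior. The resulting policies are pessimistic, and existing on-policy methods add a separate device to make them explore. We show that this device can be dropped in two settings, once the risk is minimized over randomized policies.

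The first setting is a Bernoulli bandit with $A$ actions and $T\ge A$ rounds, independent $\Beta(k,k)$ priors with integer $k$, the expectation as inner measure and CVaR as outer measure. We prove that the exact optimizer is an urn rule, up to one ball per action. For fixed $k$, its worst-case regret at the best CVaR level is $A^{k/(2k+1)}T^{(k+1)/(2k+1)+o(1)}$, with matching upper and lower bounds. For $k=\lceil\log T\rceil$ it is $O(\sqrt{AT}\log^3T)$, which is minimax optimal up to logarithms. The level is very small and must depend on $T$. The best deterministic policy for the same objective has linear regret for every $k$ and every level.

The second setting is an arbitrary finite-horizon MDP with a Lipschitz coherent inner risk measure and no coverage assumption. For a fixed horizon we prove regret $\sqrt T$ up to logarithms. This result uses a Gaussian--Dirichlet posterior with inflated cost variances, and the bound is exponential in the horizon.

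\medskip\noindent\textbf{Keywords}: Bayesian dynamic programming, risk-sensitive reinforcement learning, coherent risk measures, exploration, diversification, P\'olya urn, regret.
\end{abstract}

\section{Introduction}

An agent in on-policy reinforcement learning (RL) must act safely on a model that it knows poorly, and it must also collect the data that improve the model. Bayesian risk formulations address the first task. In the framework of Han et al.\ (2025), an inner risk measure evaluates the randomness of the next state, and an outer risk measure evaluates the posterior uncertainty about the transition kernel. The outer measure penalizes whatever is poorly known, so it appears to work against the second task. Han et al.\ therefore force exploration with an $\eps$-greedy scheme. Other methods use sampling noise, or let the outer measure become optimistic. In each case the policy that is executed is no longer the one with the least robust risk. We ask whether an agent can minimize this risk exactly, at every stage, and still learn efficiently.

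A simple example suggests that it can. A buyer chooses between two suppliers whose defect rates are unknown and independent. If she must name one supplier, risk aversion favors the one she knows better, and she may never try the other. If she may draw lots, her defect rate is an average of two independent unknowns, which is less risky than either. She then keeps using both suppliers for the same reason that an investor holds two assets. She does not value the information that this produces, but she receives it. The difficulty is that she also gives more weight to the better-known supplier, so an early imbalance reinforces itself.

We make three contributions.

First, we identify the optimal randomized policy for binary outcomes, a Dirichlet (that is, Beta) posterior, an inner expectation and an outer CVaR. Each action is played with probability proportional to its surplus of successes over the robust value, up to an error of one success (Theorem~\ref{thm:urn}).

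Second, we determine the regret of the agent who always follows this policy, starting from $\Beta(k,k)$ priors (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:exp}). At the best CVaR level for the horizon $T$, the worst-case regret is as follows, up to factors $T^{o(1)}$.
\begin{center}
\begin{tabular}{lll}
\hline
Policy class & Prior & Regret\\
\hline
Deterministic & any $k$ & $T$\\
Randomized & uniform ($k=1$) & $A^{1/3}T^{2/3}$\\
Randomized & fixed integer $k$ & $A^{k/(2k+1)}T^{(k+1)/(2k+1)}$\\
Randomized & $k=\lceil\log T\rceil$ & $\sqrt{AT}$\\
\hline
\end{tabular}
\end{center}
The last row is the minimax rate over all learning algorithms. The first row shows that neither the prior nor the level explains it without diversification.

Third, we show that the mechanism extends to finite-horizon MDPs with a Lipschitz coherent inner risk measure (Theorem~\ref{thm:mdp}). With a suitably inflated Gaussian--Dirichlet posterior, and with high probability, the robust value bounds the true risk of the executed policy in every episode and approaches the optimum at rate $t^{-1/2}$. The constant is exponential in the horizon.

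\subsection{Literature}

Bayesian risk optimization was studied by Wu et al.\ (2018) and carried over to MDPs by Lin et al.\ (2022) and Wang and Zhou (2023). Ma et al.\ (2024) and Han et al.\ (2025) combine it with an inner risk measure. The closest regret results are those of Wang and Zhou (2025) and Song et al.\ (2026). The former observe that the exact deterministic optimizer only exploits, and they obtain exploration from Monte Carlo noise in the estimated CVaR. The latter use a schedule of posterior quantiles that moves from robustness toward exploration. To our knowledge, no sublinear regret bound was known for the exact optimizer of a risk-averse Bayesian objective.

Known results on myopic pessimists are mostly negative. Banihashem et al.\ (2023) prove learning failures for agents who rank actions by separate indices, including pessimistic ones, and show that optimism repairs them. Battigalli et al.\ (2019) show how ambiguity aversion can stop experimentation. Greedy rules can succeed when the environment supplies diversity (Bastani et al., 2021). Zenati et al.\ (2023) repeatedly deploy the minimizer of a variance-penalized estimate, under a bound on the importance weights. We assume neither diversity nor overlap.

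That randomization hedges ambiguity goes back to Raiffa (1961). It is well known in robust MDPs and robust optimization (Wiesemann et al., 2013; Delage et al., 2019), and Kumar et al.\ (2024) obtain threshold policies for $s$-rectangular norm balls. Our subject is what this hedge does when it also generates the data. In the limit of extreme risk aversion, our policy becomes the urn rule of Erev and Roth (1998), whose convergence was studied by Beggs (2005).

\section{Preliminaries and Problem Formulation}

\paragraph{Inner and Outer Risk Measures.}
We follow Han et al.\ (2025). The state and action spaces are finite, there are $A\ge2$ actions, and $\Delta_A$ denotes the set of distributions on actions. A risk measure is coherent if it is monotone, translation equivariant, positively homogeneous and subadditive. The inner measure $\sigma(v,m)$ is coherent in the vector $v$ of next-state costs, for each next-state distribution $m$. The outer measure $\beta_{p\sim\chi}$ is a coherent risk measure under the posterior $\chi$ of the kernel $p$. For $\alpha\in(0,1]$, $\CVaR_\alpha$ is the mean of the worst $\alpha$-fraction of outcomes.

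\paragraph{Risk-sensitive Robust MDP.}
For a cost function $c$ and a discount factor $\gamma<1$, the value $V_{\chi,\pi}$ of a stationary randomized policy $\pi$ is the fixed point of
\begin{equation}\label{eq:J}
\mathcal J_{\chi,\pi}V(s)=\beta_{p\sim\chi}\Big(\sum_a\pi(a|s)\,\sigma\big(c(s,a,\cdot)+\gamma V,\;p(\cdot|s,a)\big)\Big).
\end{equation}
The average over actions lies inside the outer measure.

\paragraph{Learning Problem.}
The environment is fixed and unknown. The prior serves only to define the agent, and all our guarantees are frequentist. Rounds are numbered $t=0,\dots,T-1$. Throughout, $T\ge30$ and
\[
L=\log T,\qquad r=\log(1/\alpha),
\]
where $\alpha$ is the level of the outer CVaR. The letters $C$ and $C'$ denote absolute constants.

\section{Theoretical Results for Randomized Policies}

\subsection{Bellman Equation}

\begin{proposition}\label{prop:bellman}
The operator
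\[
\mathcal J^\circ_\chi V(s)=\min_{x\in\Delta_A}\beta_{p\sim\chi}\Big(\sum_ax_a\,\sigma\big(c(s,a,\cdot)+\gamma V,\;p(\cdot|s,a)\big)\Big)
\]
has a unique fixed point, which equals $\min_\pi V_{\chi,\pi}$. A policy that attains the minimum at this fixed point in every state is optimal.
\end{proposition}

\begin{example}
Let two actions have independent failure probabilities, each uniform on $[0,1]$. The outer $\CVaR_{1/2}$ of the failure probability is $3/4$ for either action and $2/3$ for their equal mixture.
\end{example}

Thus the minimum over $\Delta_A$ cannot be replaced by a minimum over actions. Theorem~1 of Han et al.\ (2025) makes this replacement, by exchanging $\beta$ with $\min_a$. Its Bellman equation therefore describes the optimum over deterministic policies.

\subsection{Optimal Policy for a Dirichlet Posterior and CVaR}\label{sec:beta}

Consider one decision state. Each action leads to a success state at cost $0$ or to a failure state at cost $1$, and both return to the decision state at no cost. This is a Bernoulli bandit. Let the inner measure be the expectation and the outer measure be $\CVaR_\alpha$ with $\alpha\in(0,1)$. Under the posterior, the success probabilities $p_a\sim\Beta(W_a,F_a)$ are independent, with integers $W_a,F_a\ge1$. Write
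\[
n_a=W_a+F_a,\qquad m_a=W_a/n_a,\qquad W=\sum_aW_a,\qquad n=\sum_an_a.
\]
The continuation value does not depend on the outcome. Hence, for every $\gamma$, an optimal policy is a maximizer $\pi$ in
\begin{equation}\label{eq:U}
\lambda=\max_{x\in\Delta_A}U(x),\qquad U(x)=1-\CVaR_\alpha\big(1-\ip xp\big).
\end{equation}
Here $U(x)$ is the mean of the lowest $\alpha$-fraction of $\ip xp$. We call $\lambda$ the robust value. All results below hold for any choice among maximizers.

\begin{theorem}[Urn representation]\label{thm:urn}
For every maximizer $\pi$ of \eqref{eq:U} there is $Z\ge0$ such that
\[
Z\pi_a\ge W_a-\lambda n_a-1\ \text{ for all }a,\qquad
Z\pi_a\le W_a-\lambda n_a+\lambda\ \text{ if }\pi_a>0.
\]
In particular, $|Z\pi_a-(W_a-\lambda n_a)^+|\le1$ for all $a$.
\end{theorem}

The error bound does not depend on the level, the sample sizes or the number of actions. At very small levels the policy is close to a P\'olya urn.

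\begin{proposition}\label{prop:polya}
If $\delta:=5n\,\alpha^{1/(2W)}\le1/n$, then $\sum_a|\pi_a-W_a/W|\le\delta$.
\end{proposition}

\section{Bayesian Dynamic Programming without Forced Exploration}

We study the following agent, which we call the \emph{randomized pessimist}. In each round it does three things.
\begin{enumerate}
\item It computes an optimal randomized policy for the current posterior.
\item It executes that policy without modification.
\item It updates the posterior by Bayes' rule.
\end{enumerate}

\subsection{Regret Analysis for a Dirichlet Posterior and CVaR}

In the setting of Section~\ref{sec:beta}, let the priors be independent $\Beta(k,k)$ with an integer $k\ge1$, and let $A\le T$. Denote the true success probabilities by $q_a$, their maximum by $q^*$, and the action in round $t$ by $a_t$. The worst-case regret of the randomized pessimist is
\[
R_T(k,\alpha)=\sup_{q\in[0,1]^A}\E\sum_{t<T}(q^*-q_{a_t}).
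\]
For comparison, we first record a version of the familiar failure of index rules.

\begin{proposition}\label{prop:det}
For every $k$ and every $\alpha\in(0,1]$, an agent who maximizes $U$ over single actions has worst-case regret at least $T/16$.
\end{proposition}

\begin{theorem}[Upper bound]\label{thm:upper}
For $1\le k\le2L$ and $\alpha\in(0,1)$,
\[
R_T(k,\alpha)\le CL\sqrt{rT}+3LT\Big(\frac{CAL^4}{r}\Big)^k.
\]
\end{theorem}

The first term is the cost of hedging with inferior actions. The second accounts for the event that the best action loses its share of the urn early. Both effects are real.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(1)] For every $k$ and $\eps>0$ there is $c(k,\eps)>0$ such that $R_T(k,\alpha)\ge c(k,\eps)\,T\,(1+r/A)^{-k-\eps}$.
\item[(2)] If $k\le2L$ and $\min\{r,T\}\ge CAL^5$, then $R_T(k,\alpha)\ge\sqrt{T\min\{r,T\}}\,/(CL^3)$.
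\end{itemize}
\end{theorem}

\begin{corollary}[Exact regret exponents]\label{cor:exp}
Let $\Phi_k=A^{k/(2k+1)}\,T^{(k+1)/(2k+1)}$.
\begin{itemize}
\item[(1)] If $k\le2L$ and $r=CAL^4(T/A)^{1/(2k+1)}$, with $C$ from Theorem~\ref{thm:upper}, then $R_T(k,\alpha)\le C'L^3\Phi_k$.
\item[(2)] For every $k$ and $\eps>0$ there is $c(k,\eps)>0$ such that $R_T(k,\alpha)\ge c(k,\eps)\,T^{-\eps}\Phi_k$ for all $2\le A\le T$ and all $\alpha\in(0,1)$.
\item[(3)] For $k=\lceil L\rceil$ and the level in (1), $R_T(k,\alpha)\le C'L^3\sqrt{AT}$.
\end{itemize}
\end{corollary}

Every algorithm has worst-case regret at least $\sqrt{AT}/20$ on Bernoulli bandits (Auer et al., 2002), so part (3) is optimal up to $L^3$.

Theorem~\ref{thm:urn} explains why the pessimist learns. The surplus of action $a$ is about $n_a(q_a-\lambda)$. Per past play, the best action has the largest surplus, so its share of the plays does not tend to fall. When $r$ is well above $A$, the robust value lies far enough below $q^*$ that estimation noise does not overturn this. An inferior action is not played once $\lambda$ exceeds its posterior mean.

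\subsection{Finite-horizon MDPs with a General Inner Risk Measure}

Now let the states lie in layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each of size at most $S$, followed by a terminal state. The unknown kernel $\bar q$ moves from each layer to the next. The costs $c(s,a)\in[0,1]$ are also unknown. Each visit returns an observation in $[0,1]$ with conditional mean $c(s,a)$. A round is one episode. The true risk of a policy is zero at the terminal state and satisfies
\[
Q^\pi(s,a)=c(s,a)+\sigma\big(V^\pi,\bar q(\cdot|s,a)\big),\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).
\]
Let $V^*$ and $Q^*$ be the optimal values.

\begin{assumption}\label{ass}
There is $K_\sigma\ge1$ such that, for all $v$, $m$, $m'$ and all $f\ge0$,
\[
|\sigma(v,m)-\sigma(v,m')|\le K_\sigma\|v\|_\infty\|m-m'\|_1,\qquad \sigma(f,m)\le K_\sigma\ip mf.
\]
\end{assumption}

\begin{example}
The expectation satisfies Assumption~\ref{ass} with $K_\sigma=1$, and $\CVaR_{\alpha_1}$ satisfies it with $K_\sigma=1/\alpha_1$.
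\end{example}

The agent uses independent priors. For $s\in\mathcal S_h$, the cost $\theta(s,a)$ has prior $N(1,\tau_h^2/k)$, centered at the worst cost, and a Gaussian likelihood with variance $\tau_h^2$. Each row $p(\cdot|s,a)$ has any Dirichlet prior of total weight $k$ on the next layer. In episode $t$ the agent solves
\begin{equation}\label{eq:fh}
V_t(s)=\min_{x\in\Delta_A}\CVaR_\alpha\Big(\sum_ax_a\big[\theta(s,a)+\sigma(V_t,p(\cdot|s,a))\big]\Big)
\end{equation}
backward from the terminal value $0$, and executes the minimizing policy $\pi_t$.

\begin{theorem}\label{thm:mdp}
Let Assumption~\ref{ass} hold and fix any $\alpha\in(0,1)$. Set
\[
k=\lceil3\log(SAHT)\rceil,\quad B=5\cdot10^4K_\sigma A^2\sqrt S\,L^2/\alpha,\quad \kappa_h=H\sqrt k\,B^{H+1-h},
\]
and $\tau_h=\kappa_h/\CVaR_\alpha(N(0,1))$. With probability at least $1-1/T$, in every episode $t<T$,
\[
V^*(s_1)\le V^{\pi_t}(s_1)\le V_t(s_1)\le V^*(s_1)+11\kappa_1\sqrt{A/(t+1)}.
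\]
On this event, $\sum_{t<T}\big(V^{\pi_t}(s_1)-V^*(s_1)\big)\le22HB^H\sqrt{kAT}$.
\end{theorem}

The middle inequality says that the agent never underestimates the risk of its own policy. An exponential dependence on $H$ is unavoidable for any algorithm when the inner measure is CVaR (Du et al., 2023). Our bound, however, is exponential even for the inner expectation, and we do not claim that it is sharp.

Three further limits should be noted. First, the levels in Corollary~\ref{cor:exp} are extremely small, and we do not analyze the cost of computing the optimizer. Second, hedging requires every action to be uncertain. If one action is known to succeed with probability $1/2$ and the others have $\Beta(k,k)$ priors, then any weight on the others makes $U<1/2$, so they are never tried. Third, we prove no regret bound for general discounted MDPs on a single trajectory.

\section*{References}
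{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32.

Banihashem, K., Hajiaghayi, M., Shin, S., and Slivkins, A. (2023). Bandit social learning under myopic behavior. \emph{NeurIPS}.

Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Sci.}, 67.

Battigalli, P., Francetich, A., Lanzani, G., and Marinacci, M. (2019). Learning and self-confirming long-run biases. \emph{J. Econom. Theory}, 183.

Beggs, A. (2005). On the convergence of reinforcement learning. \emph{J. Econom. Theory}, 122.

Delage, E., Kuhn, D., and Wiesemann, W. (2019). ``Dice''-sion-making under uncertainty: When can a random decision reduce risk? \emph{Management Sci.}, 65.

Du, Y., Wang, S., and Huang, L. (2023). Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. \emph{ICLR}.

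Erev, I. and Roth, A. (1998). Predicting how people play games. \emph{Amer. Econom. Rev.}, 88.

Han, S., He, Y., and Liu, Y. (2025). Robust Bayesian dynamic programming for on-policy risk-sensitive reinforcement learning. arXiv:2512.24580.

Kumar, N., Wang, K., Levy, K., and Mannor, S. (2024). Efficient value iteration for $s$-rectangular robust Markov decision processes. \emph{ICML}.

Landsberger, M. and Meilijson, I. (1990). Demand for risky financial assets: A portfolio analysis. \emph{J. Econom. Theory}, 50.

Lin, Y., Ren, Y., and Zhou, E. (2022). Bayesian risk Markov decision processes. \emph{NeurIPS}.

Ma, W., Chen, Z., and Xu, H. (2024). A Bayesian composite risk approach for stochastic optimal control and Markov decision processes. arXiv:2412.16488.

Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.}, 22.

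Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34.

Raiffa, H. (1961). Risk, ambiguity, and the Savage axioms: Comment. \emph{Quart. J. Econom.}, 75.

Song, M., Wang, Y., and Zhou, E. (2026). Evolving robustness--exploration trade-off in online reinforcement learning. arXiv:2605.24345.

Wang, Y. and Zhou, E. (2023). Bayesian risk-averse Q-learning with streaming observations. \emph{NeurIPS}.

Wang, Y. and Zhou, E. (2025). Online Bayesian risk-averse reinforcement learning. arXiv:2509.14077.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. \emph{J. Appl. Probab.}, 22.

Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. \emph{Math. Oper. Res.}, 38.

Wu, D., Zhu, H., and Zhou, E. (2018). A Bayesian risk approach to data-driven stochastic optimization: Formulations and asymptotics. \emph{SIAM J. Optim.}, 28.

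Zenati, H., Diemert, E., Martin, M., Mairal, J., and Gaillard, P. (2023). Sequential counterfactual risk minimization. \emph{ICML}.
\par}

\appendix
\section{Proofs}

We use three published facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973).
\item[(F2)] Suppose that $X$ and $X_0$ have the same mean, and that the density of $X$ is that of $X_0$ times a log-concave function. Then $\E\psi(X)\le\E\psi(X_0)$ for every convex $\psi$ (Whitt, 1985).
\item[(F3)] If $X\sim\Beta(u,v)$, then $\E e^{s(X-\E X)}\le e^{s^2/(8(u+v+1))}$ for all real $s$ (Marchal and Arbel, 2017).
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:bellman}]
The operators $\mathcal J^\circ_\chi$ and $\mathcal J_{\chi,\pi}$ are monotone, and adding a constant $u$ to $V$ adds $\gamma u$ to their values. So they are $\gamma$-contractions. Since $\mathcal J_\chi^\circ\le\mathcal J_{\chi,\pi}$, iteration shows that the fixed point $V^\circ$ of $\mathcal J^\circ_\chi$ is at most $V_{\chi,\pi}$. The minimum over $\Delta_A$ is attained by continuity. A minimizing policy satisfies $\mathcal J_{\chi,\pi}V^\circ=V^\circ$, and hence $V_{\chi,\pi}=V^\circ$.
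\end{proof}

\begin{lemma}\label{lem:basic}
Let $\pi$ maximize \eqref{eq:U}, let $z$ be the $\alpha$-quantile of $\ip\pi p$, and let $\mathcal D=\{p:\ip\pi p\le z\}$.
\begin{itemize}
\item[(a)] $\E[p_a|\mathcal D]\le\lambda$, with equality if $\pi_a>0$. Moreover, $m_a\ge\lambda$ if $\pi_a>0$, and $m_a\le\lambda$ if $\pi_a=0$.
\item[(b)] If $\prod_a\Prob(p_a\le y)\ge\alpha$, then the $\alpha$-quantile of $\ip xp$ is at most $y$ for every $x\in\Delta_A$, and $\lambda\le y$. This applies to $y=\alpha^{1/W}$.
\item[(c)] $\sum_a(W_a-\lambda n_a)^+\le\sqrt{rn/2}$.
\item[(d)] If $W_b\ge W_a$ and $F_b\le F_a$, then $\pi_b\ge\pi_a$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We have $U(x)=\min_\xi\E[\xi\ip xp]$, where $0\le\xi\le1/\alpha$ and $\E\xi=1$. The vectors $\E[\xi p]$ form a compact convex set. By the minimax theorem, some $\xi^*$ satisfies $\max_a\E[\xi^*p_a]=\lambda$. Then $\lambda=U(\pi)\le\E[\xi^*\ip\pi p]\le\lambda$. So $\xi^*$ is a minimizer for $\pi$, and $\E[\xi^*p_a]=\lambda$ whenever $\pi_a>0$. Since $\ip\pi p$ has no atoms, the only minimizer is $\mathbf 1_{\mathcal D}/\alpha$. Finally, $\mathcal D$ is decreasing in $p_a$, and is independent of $p_a$ if $\pi_a=0$. Thus $\E[p_a|\mathcal D]\le m_a$, with equality if $\pi_a=0$.

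(b) If all $p_a\le y$, then $\ip xp\le y$. Also, $U(x)$ is at most the $\alpha$-quantile. The last claim follows from
\begin{equation}\label{eq:bin}
\Prob(p_a\le y)=\Prob\big(\mathrm{Bin}(n_a-1,y)\ge W_a\big)\ge y^{W_a}.
\end{equation}

(c) Every admissible $\xi$ has $\E[\xi\log\xi]\le r$. So $\E[\xi Y]\le(r+\log\E e^{sY})/s$ for bounded $Y$ and $s>0$. Take $Y=\ip x{m-p}$, apply (F3) and optimize over $s$:
\[
\lambda\ge U(x)\ge\ip xm-\Big(\frac r2\sum_ax_a^2/n_a\Big)^{1/2}.
\]
Let $w_a=(W_a-\lambda n_a)^+$. If $w\ne0$, choosing $x$ proportional to $w$ gives $\sum_aw_a^2/n_a\le r/2$. The Cauchy--Schwarz inequality completes the proof.

(d) We use an exchange argument, as in Landsberger and Meilijson (1990). Suppose that $\pi_a>\pi_b$. At a point with $p_a<p_b$, exchanging these two coordinates does not increase the density and strictly increases $\ip\pi p$. On an open set near $(z,\dots,z)$, the exchange moves the point out of $\mathcal D$. Pairing each point with its exchange gives $\E[(p_b-p_a)\mathbf 1_{\mathcal D}]>0$. This contradicts (a).
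\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:urn}]
If $\pi_a=0$, then $W_a-\lambda n_a\le0$ by Lemma~\ref{lem:basic}(a). It remains to treat actions with $\pi_a>0$.

Assume first that all Beta parameters exceed $1$. The joint density $\rho$, extended by zero, is then absolutely continuous in each variable and has integrable partial derivatives. Let $G$ be the distribution function of $\ip\pi p$, and let $\mathbf e_a$ be the $a$-th unit vector. Then $G(z+s\pi_a)=\int_{\mathcal D}\rho(p+s\mathbf e_a)\,dp$. Differentiating at $s=0$ gives
\begin{equation}\label{eq:score}
\frac{G'(z)}{\Prob(\mathcal D)}\,\pi_a=(W_a-1)\,\E\Big[\frac1{p_a}\Big|\mathcal D\Big]-(F_a-1)\,\E\Big[\frac1{1-p_a}\Big|\mathcal D\Big].
\end{equation}
By (F1), the conditional density of $p_a$ given $\mathcal D$ is $u^{W_a-1}(1-u)^{F_a-1}$ times a log-concave function of $u$. Its mean is $\lambda$. Let $X_0$ have the Gamma law with shape $W_a$ and mean $\lambda$. Then $\E[1/X_0]=W_a/((W_a-1)\lambda)$. Jensen's inequality and (F2) give
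\[
\frac{W_a-1}\lambda\le(W_a-1)\,\E\Big[\frac1{p_a}\Big|\mathcal D\Big]\le\frac{W_a}\lambda.
\]
By the same argument, the last term of \eqref{eq:score} lies between $(F_a-1)/(1-\lambda)$ and $F_a/(1-\lambda)$. Multiply \eqref{eq:score} by $\lambda(1-\lambda)$ and put $Z=\lambda(1-\lambda)G'(z)/\Prob(\mathcal D)$. We obtain
\[
W_a-\lambda n_a-(1-\lambda)\le Z\pi_a\le W_a-\lambda n_a+\lambda.
\]

In general, keep $\pi$ and $\mathcal D$ fixed and add $\eps$ to every Beta parameter. The calculation holds with $\lambda$ replaced by the new conditional mean of $p_a$, which tends to $\lambda\in(0,1)$ as $\eps\to0$. The resulting inequalities show that $G'(z)/\Prob(\mathcal D)$ stays bounded. Passing to a convergent subsequence proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polya}]
Put $x^0_a=W_a/W$, $y=\alpha^{1/W}$ and $\eps=2n^2y=2\delta^2/25$. Consider $x\in\Delta_A$ with $\|x-x^0\|_1\le\delta$. Then $x_a\ge1/(2n)$ for all $a$. On the set $\{p\ge0:\ip xp\le y\}$ we have $p_a\le2ny<1$, and so $\prod_a(1-p_a)^{F_a-1}\in[1-\eps,1]$. Rescaling the coordinates shows that, for $0<u\le y$,
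\[
\Prob(\ip xp\le u)\in[1-\eps,1]\cdot c_1u^W\prod_ax_a^{-W_a},
\]
where $c_1$ does not depend on $x$ or $u$. By Lemma~\ref{lem:basic}(b), this covers all quantiles of order at most $\alpha$. Inverting and averaging these quantiles gives
\[
U(x)\in[1,(1-\eps)^{-1}]\cdot c_2\exp\big(-\mathrm{KL}(x^0\|x)\big),
\]
where $c_2>0$ does not depend on $x$. If $\|x-x^0\|_1=\delta$, Pinsker's inequality yields $U(x)\le U(x^0)e^{-\delta^2/2}/(1-\eps)<U(x^0)$. Since $U$ is concave, every maximizer lies within distance $\delta$ of $x^0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Some action is chosen first with probability at most $1/2$. Give it success probability $1$, and give the others $3/4$. With probability at least $1/4$, the agent starts with another action, and the successes $i$ of that action exceed its failures $j$ after each of its plays.

For $i>j$, the quantiles of $\Beta(k+i,k+j)$ are strictly larger than those of $\Beta(k+j,k+j)$. By (F2), the latter law is below $\Beta(k,k)$ in convex order, so its lower-tail means are at least as large. The first action therefore always has a strictly larger value of $U$ than any unplayed action. It is played in every round, at regret $1/4$ per round.
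\end{proof}

The next lemma controls the share of one color in an urn. It uses the usual Gamma-function martingale of the P\'olya urn.

\begin{lemma}\label{lem:urn}
Let $I_t\le J_t$ be adapted processes with $I_0=k$ and $J_0=Ak$. Suppose that their increments satisfy $(dI_t,dJ_t)\in\{(0,0),(0,1),(1,1)\}$. Let $\zeta\le T$ be a stopping time such that, for $t<\zeta$,
\[
\Prob(dI_t=1\mid\mathcal F_t)\ge\Big(1-\frac1{2L}\Big)\frac{I_t}{J_t}\,\Prob(dJ_t=1\mid\mathcal F_t).
\]
Then $\Prob(\exists t\le\zeta:I_t<xJ_t/A)\le3L(11x)^k$ for every $x\in[1/T,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:urn}]
Put $u=k-1/L$ and $u'=(1-\frac1{2L})u$, and define
\[
X_t=\frac{\Gamma(I_t-u)}{\Gamma(I_t)}\prod_{j=Ak}^{J_t-1}\Big(1-\frac{u'}j\Big)^{-1}.
\]
An increment of $I$ multiplies $X$ by $1-u/I_t$, and an increment of $J$ divides it by $1-u'/J_t$. By the hypothesis, $X_{t\wedge\zeta}$ is a nonnegative supermartingale. Also $X_0=\Gamma(1/L)/\Gamma(k)\le L/(k-1)!$.

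The Gamma ratio is at least $I_t^{-u}$. Since $J_t/(Ak)\le T$, the product is at least $(J_t/(Ak))^{u'}\ge(J_t/(2Ak))^u$. Thus $I_t<xJ_t/A$ implies $X_t\ge(2xk)^{-u}$. By Ville's inequality, the probability is at most
\[
\frac{L(2xk)^u}{(k-1)!}\le Lke^k(2x)^k(2x)^{-1/L}\le eL(4ex)^k\le3L(11x)^k.\qedhere
\]
\end{proof}

We return to the bandit and suppress the index of the round. Let $N_a$ and $Y_a$ count the past plays and successes of action $a$, so that $n_a=2k+N_a$ and $W_a=k+Y_a$. Put $d_a=q^*-q_a$, $v=1-q^*$ and $M=\min\{r,T\}/(1000L)$.

\begin{lemma}\label{lem:share}
Let $k\le2L$ and $q^*\ge1/T$. Let $x\in(0,1]$ satisfy $xM\ge10^6AL^3$, and let $b$ be an action with $d_b\le q^*\sqrt{vM/T}/(100L)$. Call a time \emph{regular} if $W_b\ge xW/A$ and
\begin{equation}\label{eq:good}
|Y_a-q_aN_a|\le\sqrt{8q_a(1-q_a)N_aL}+4L\quad\text{for all }a.
\end{equation}
At every regular time,
\begin{equation}\label{eq:drift}
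q_b\pi_b\ge\Big(1-\frac1{2L}\Big)\frac{W_b}W\ip q\pi
\qquad\text{and}\qquad
q^*-\lambda\le4\sqrt{rT}\;\frac{q_b\pi_b}{W_b}.
\end{equation}
All times $0,\dots,T$ are regular with probability at least $1-3L(11x)^k-2T^{-2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
The hypotheses give $W\le n\le2T$ and $AL\le M\le\sqrt{rT}$. Fix a regular time.

\emph{Step 1: few successes.} Suppose that $W\le M$. Then $\alpha^{1/(2W)}\le T^{-500}$, and Proposition~\ref{prop:polya} gives $\pi_b\ge(1-1/T)W_b/W$. Also $q_b\ge(1-\frac1{100L})q^*$. Hence $q_b\pi_b\ge(1-\frac1{2L})q^*W_b/W$, which implies both parts of \eqref{eq:drift}. In Steps 2--4 we assume that $W>M$.

\emph{Step 2: noise.} By \eqref{eq:good} and the AM--GM inequality,
\begin{equation}\label{eq:NY}
q_aN_a\le2Y_a+16L.
\end{equation}
Put $e_a=W_a-q_an_a$. Substituting \eqref{eq:NY} into \eqref{eq:good} and using $k\le2L$ gives $|e_a|\le4\sqrt{(1-q_a)W_aL}+18L$. Now $1-q_a=v+d_a$ and $4\sqrt{d_aW_aL}\le d_aW_a+4L$. Therefore
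\begin{equation}\label{eq:noise}
|e_a|+1\le d_aW_a+E_a,\qquad E_a:=4\sqrt{vW_aL}+23L.
\end{equation}

\emph{Step 3: the robust value stays below $q^*$.} We claim that
\begin{equation}\label{eq:tol}
g:=q^*-\lambda\ge\omega q^*,\qquad\omega:=\tfrac14\big(\sqrt{vM/W}+M/W\big)\le\tfrac12.
\end{equation}
Put $y=(1-\omega)q^*\in[1/(2T),1)$, $s_a=(W_a-y(n_a-1))^+$ and $h_a=W_aM/W+L$. By \eqref{eq:noise}, $W_a-q^*n_a=e_a-d_an_a\le E_a-1$. It follows that
\begin{equation}\label{eq:sa}
s_a\le\omega W_a+E_a\le5\sqrt{vW_ah_a}+23h_a.
\end{equation}
By the identity in \eqref{eq:bin} and the method-of-types bound for binomial probabilities, $\Prob(p_a\le y)\ge e^{-D_a}/n_a$. Here $D_a=0$ if $s_a=0$. Otherwise $D_a=(n_a-1)\,\mathrm{kl}(W_a/(n_a-1),y)$, where $\mathrm{kl}$ is the binary relative entropy.

We bound $D_a$ in two ways. Convexity of $\mathrm{kl}(\cdot,y)$ on $[y,1]$ gives
\[
D_a\le s_a\frac{\log(1/y)}{1-y}\le s_a\big(1+\log(1/y)\big)\le2Ls_a.
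\]
If $s_a\le W_a/2$, comparison with the $\chi^2$ divergence gives $D_a\le s_a^2/((W_a-s_a)(1-y))\le2s_a^2/(vW_a)$. If $s_a>W_a/2$, then $2Ls_a\le4Ls_a^2/(vW_a)$. These quadratic bounds are read as $+\infty$ when $v=0$. With \eqref{eq:sa} we obtain
\[
D_a\le4L\min\{s_a,\;s_a^2/(vW_a)\}\le400Lh_a.
\]
Consequently $-\sum_a\log\Prob(p_a\le y)\le400L(M+AL)+2AL\le1000LM\le r$. Lemma~\ref{lem:basic}(b) gives $\lambda\le y$, which is \eqref{eq:tol}.

\emph{Step 4: the urn weights.} From $W_b\ge xW/A$ and $xM\ge10^6AL^3$, both $L/W_b$ and $AL/W$ are at most $10^{-6}L^{-2}M/W$. Together with the Cauchy--Schwarz inequality and \eqref{eq:tol}, this yields
\[
q^*E_b\le\frac{gW_b}{10L},\qquad q^*\sum_aE_a\le\frac{gW}{10L}.
\]
Since $\omega\ge\frac16\sqrt{vM/T}$, we also have $2d_b\le0.12\,g/L$. Now use the identity
\[
q_a(W_a-\lambda n_a)=(g-d_a)W_a+\lambda e_a.
\]
By \eqref{eq:noise} and $\lambda\le q^*$, we have $\lambda|e_a|+q_a\le d_aW_a+q^*E_a$. Theorem~\ref{thm:urn} therefore gives
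\[
Zq_b\pi_b\ge(g-2d_b)W_b-q^*E_b\ge\Big(1-\frac{0.22}L\Big)gW_b,
\]
\[
Z\ip q\pi\le\sum_a(gW_a+q^*E_a)\le\Big(1+\frac{0.1}L\Big)gW.
\]
Dividing proves the first part of \eqref{eq:drift}. Theorem~\ref{thm:urn} and Lemma~\ref{lem:basic}(c) give $Z\le\sqrt{rn/2}+A\le2\sqrt{rT}$. The lower bound on $Zq_b\pi_b$ then proves the second part.

\emph{Step 5: probability.} Generate the outcomes of each action from its own i.i.d.\ sequence. By Bernstein's inequality and a union bound over $a$ and $N_a$, \eqref{eq:good} holds at all times except with probability $2AT\cdot T^{-4}\le2T^{-2}$. Apply Lemma~\ref{lem:urn} with $I=W_b$ and $J=W$, and let $\zeta$ be the first irregular time, capped at $T$. The hypothesis of that lemma is the first part of \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound is trivial unless $10^9AL^4\le r\le T$ and $q^*\ge1/T$. Apply Lemma~\ref{lem:share} with an optimal action $b$ and $x=10^9AL^4/r$.

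Since $\lambda\le\ip\pi m$, the conditional expected regret of a round is at most $(q^*-\lambda)+\ip\pi{m-q}$. At a regular time, \eqref{eq:good}, $k\le2L$ and $m_a-q_a\le1$ give $m_a-q_a\le C\sqrt{L/n_a}$. By \eqref{eq:drift}, the regular rounds contribute at most
\[
4\sqrt{rT}\;\E\sum_{t<T}\frac{q_b\pi_b}{W_b}+C\sqrt L\;\E\sum_{t<T}n_{a_t}^{-1/2}.
\]
The quantity $q_b\pi_b$ is the conditional probability that $W_b$ increases by one. So the first expectation is at most $\sum_{i\le T}1/i\le2L$. The second is at most $2\sqrt{AT}$. The total is at most $CL\sqrt{rT}$. Irregular rounds contribute at most $3LT(11x)^k+2/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Choose $0<\eta\le1/(100k)$ so that $k':=k/(1-7\eta)\le k+\eps$. Let $q_1=1$, and let $q_a=1-\eta$ for $a\ne1$. Draw the outcomes of all actions $a\neq1$ from one i.i.d.\ sequence.

Consider the event that, for every $t$, the first $t$ entries contain at most $2\eta t$ failures. Its probability is positive and depends only on $\eta$. Indeed, by the strong law the condition holds from some fixed index onward with positive probability, and we may require all earlier entries to be successes.

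Condition on such a sequence. We bound $\pi_1$ in round $t$, given that action $1$ has not yet been played. Put $t_0=A/(4\eta)$ and $t_1=r/(2\log(1/\eta))$.

If $t<t_0$, more than $A/2$ actions have no failure. By Lemma~\ref{lem:basic}(d), each of them has probability at least $\pi_1$. Hence $\pi_1\le\min\{1/2,2/A\}$.

Now let $t\ge t_0$. If $\pi_1>0$, then $\lambda\le m_1=1/2$, and Theorem~\ref{thm:urn} gives
\[
Z\pi_1\le k,\qquad Z\ge W-\lambda n-A\ge(1-6\eta-\lambda)t.
\]
This has three consequences.
\begin{itemize}
\item In all these rounds, $\pi_1\le3k/t\le1/2$.
\item If $t\le t_1$, then $W\le2t$, so Lemma~\ref{lem:basic}(b) gives $\lambda\le\eta$. Thus $\pi_1\le k'/t$.
\item If $t\ge8r$, Lemma~\ref{lem:basic}(c) gives $\lambda\ge W/n-\sqrt{r/(2n)}\ge0.9-0.25>1/2$. Thus $\pi_1=0$.
\end{itemize}
We have $t_1/t_0\le r/A$ and $8r/t_1=16\log(1/\eta)$. So the bounds on $\pi_1$ sum to at most $k'\log(1+r/A)+O_{k,\eta}(1)$, and their squares sum to $O_{k,\eta}(1)$. Since $1-u\ge e^{-u-u^2}$ on $[0,1/2]$, action $1$ is never played with probability at least $c(k,\eta)(1+r/A)^{-k'}$. On that event the regret is $\eta T$.

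(2) Let $q_1=1/2$, and let $q_b=1/2-d$ for $b\ne1$, where $d=\sqrt{M/T}/(300L)$. Put $x=1/(132L)$. For $C$ large enough, Lemma~\ref{lem:share} applies to every $b\ne1$. For each such $b$, time $T$ is regular with probability at least $1/2$. In that case \eqref{eq:NY} gives $W\ge T/8$, and hence
\[
N_b\ge W_b-k\ge xT/(8A)-k\ge xT/(16A).
\]
The expected regret is at least $d(A-1)xT/(32A)\ge dxT/64$. This is a constant times $\sqrt{T\min\{r,T\}}/L^{5/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Put $y=(T/A)^{1/(2k+1)}$, so that $\Phi_k=Ty^{-k}=\sqrt{ATy}$. Part (1) follows from Theorem~\ref{thm:upper}. Part (3) follows because $y\le\sqrt e$ when $k\ge L$.

For (2), let $r_0=CAL^5y$, with $C$ from Theorem~\ref{thm:lower}(2). If $k>2L$ or $r_0>T$, then $y$ is bounded by a polynomial in $L$, and the general lower bound $\sqrt{AT}/20$ suffices. Otherwise, apply Theorem~\ref{thm:lower}(1) with $\eps/2$ when $r\le r_0$, and Theorem~\ref{thm:lower}(2) when $r>r_0$.
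\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Let $n(s,a)$ be $k$ plus the number of past visits to $(s,a)$, and let $n(s)=\sum_an(s,a)$. Let $\hat c$ and $\bar p$ be the posterior means. Fix an optimal action $b(s)$ for each state. Call an episode \emph{regular} if, for all $(s,a)$,
\begin{gather}
|\hat c(s,a)-c(s,a)|\le2\sqrt{k/n(s,a)},\qquad\|\bar p(\cdot|s,a)-\bar q(\cdot|s,a)\|_1\le5\sqrt{Sk/n(s,a)},\label{eq:conc}\\
n(s,b(s))\ge n(s)/(30A).\label{eq:sh}
\end{gather}
By the Azuma--Hoeffding and McDiarmid inequalities, \eqref{eq:conc} holds in all episodes except with probability $3SAHTe^{-2k}\le1/(2T)$.

Fix a regular episode and omit $t$. Put $\eta=1/(2L)$. We prove by backward induction that, for $s\in\mathcal S_h$,
\begin{equation}\label{eq:ind}
V^\pi(s)\le V(s)\le V^*(s)+11\kappa_h\sqrt{A/n(s)},\qquad
\pi(b(s)|s)\ge(1-\eta)\frac{n(s,b(s))}{n(s)}.
\end{equation}
At the terminal state all values are zero. Fix $s\in\mathcal S_h$, and abbreviate $n_a=n(s,a)$, $b=b(s)$, and the rows by $p_a,\bar p_a,\bar q_a$. For $x\in\Delta_A$, let $J(x)$ be the objective in \eqref{eq:fh}, and put $\|x\|^2=\sum_ax_a^2/n_a$. The Cauchy--Schwarz inequality gives $\|x\|^2\ge1/n(s)$.

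\emph{Step 1: the objective.} The variables $G_a=\theta(s,a)-\hat c(s,a)$ are independent $N(0,\tau_h^2/n_a)$. Hence $\CVaR_\alpha(\ip xG)=\kappa_h\|x\|$. On the next layer, $V\ge V^\pi\ge V^*$. By coherence and Assumption~\ref{ass},
\[
Q^\pi(s,a)+G_a-\xi_a\le\theta(s,a)+\sigma(V,p_a)\le Q^*(s,a)+G_a+\xi_a,
\]
where
\[
\xi_a=|\hat c(s,a)-c(s,a)|+K_\sigma H\|p_a-\bar q_a\|_1+K_\sigma\ip{p_a}{V-V^*}\ge0.
\]
The Dirichlet variance formula gives $\E\|p_a-\bar p_a\|_1\le\sqrt{S/n_a}$. With \eqref{eq:conc}, the first two terms of $\xi_a$ have total posterior mean at most $8K_\sigma H\sqrt{Sk/n_a}$.

The last term vanishes if $h=H$. Otherwise, every transition to $s'$ is a visit to $s'$, so $n(s')\ge n_a\bar p_a(s')$. The induction hypothesis then gives
\[
\ip{\bar p_a}{V-V^*}\le11\kappa_{h+1}\sum_{s'}\sqrt{A\bar p_a(s')/n_a}\le11\kappa_{h+1}\sqrt{AS/n_a}.
\]
As $H\sqrt k\le\kappa_{h+1}$, we obtain $\E\xi_a\le19K_\sigma\kappa_{h+1}\sqrt{AS/n_a}$.

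Now $\CVaR_\alpha(Y)\le\E Y/\alpha$ for $Y\ge0$, and $\sum_ax_a/\sqrt{n_a}\le\sqrt A\|x\|$. By the choice of $B$, it follows that $\CVaR_\alpha(\ip x\xi)\le\eps\kappa_h\|x\|$ with $\eps=\eta^2/(600A)$. Subadditivity gives, for all $x\in\Delta_A$,
\begin{equation}\label{eq:sand}
\ip x{Q^\pi(s,\cdot)}+(1-\eps)\kappa_h\|x\|\le J(x)\le\ip x{Q^*(s,\cdot)}+(1+\eps)\kappa_h\|x\|.
\end{equation}
The lower bound at $x=\pi(\cdot|s)$ gives $V(s)\ge V^\pi(s)$. The upper bound at $x=\mathbf e_b$, together with \eqref{eq:sh}, gives $V(s)\le V^*(s)+11\kappa_h\sqrt{A/n(s)}$.

\emph{Step 2: the share of the optimal action.} Let $x=\pi(\cdot|s)$, and suppose that $x_b<(1-\eta)n_b/n(s)$. Then $x_b/n_b\le(1-\eta)\|x\|^2$. By \eqref{eq:sh}, $1/n_b\le30A\|x\|^2$. Put $u=\eta/(60A)$ and $x'=(1-u)x+u\mathbf e_b$. Expanding the square,
\[
\|x'\|^2\le\big(1-2\eta u(1-u)+30Au^2\big)\|x\|^2\le(1-5\eps)\|x\|^2.
\]
Thus $(1+\eps)\|x'\|<(1-\eps)\|x\|$. Since $b$ is optimal, we also have $\ip{x'}{Q^*(s,\cdot)}\le\ip x{Q^*(s,\cdot)}\le\ip x{Q^\pi(s,\cdot)}$. By \eqref{eq:sand}, $J(x')<J(x)$, which contradicts the optimality of $x$. This proves \eqref{eq:ind}.

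\emph{Step 3: probability.} Each state is visited at most once per episode. For each $s$, apply Lemma~\ref{lem:urn} with $I=n(s,b(s))$, $J=n(s)$ and threshold $1/30$. Let $\zeta$ be the first irregular episode, capped at $T$. The hypothesis of the lemma is the last part of \eqref{eq:ind}. So \eqref{eq:sh} fails by time $\zeta$ with probability at most $3LSHe^{-k}\le1/(2T)$.

All episodes are therefore regular with probability at least $1-1/T$. Since $n(s_1)\ge t+1$, \eqref{eq:ind} gives the first claim. Summing over $t$ gives the second.
\end{proof}

\end{document}
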